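\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{natbib,parskip,times,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\saw}{saw}

\title{\textbf{Chasing Beats Regret: Optimal $\ell_{p,q}$-Stationarity Rates for Non-smooth Non-convex Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
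In Euclidean geometry, finding a $(\delta,\epsilon)$-Goldstein stationary point takes $\Theta(\delta^{-1}\epsilon^{-3})$ gradient queries, whether the gradients are exact or noisy. Yu et al.\ (2026) introduced $\ell_{p,q}$-stationarity, which measures gradients in $\ell_p$ and distances in $\ell_q$, and obtained the same rate for $\ell_{1,\infty}$ when the coordinate-wise Lipschitz constants have a bounded sum. We show that the exponent $3$ is not universal, and we determine the correct exponent for every conjugate pair $(p,q)$. With exact gradients, the dimension-free complexity for their class is $\widetilde\Theta(\delta^{-1}\epsilon^{-1-2p/(3p-2)})$ for $1\le p\le2$, and the exponent stays at $2$ for $p\ge2$. In particular, an ordinary Euclidean Goldstein point costs only $\widetilde\Theta(\delta^{-1}\epsilon^{-2})$ queries. For arbitrary Euclidean Lipschitz functions and $p\ge2$, the complexity is $\widetilde\Theta(\delta^{-1}\epsilon^{-1-p/(p-1)})$. With stochastic gradients the exponent is $3$ in all of these cases. Our algorithm replaces regret minimization by chasing nested convex bodies. Our lower bounds hold for all randomized algorithms, and are built on a dithered median that tracks a hidden correlation while revealing only logarithmically many bits per query.
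\end{abstract}

\section{Introduction}

Neural network losses are neither smooth nor convex, and the usual finite-time target for such objectives is Goldstein stationarity: some convex combination of gradients within distance $\delta$ should have norm at most $\epsilon$ \citep{goldstein,zhang20}. The Euclidean theory has a simple outcome. Online-to-non-convex conversion (O2NC) uses $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients \citep{cutkosky}, and \citet{kornowski} proved that zero-respecting algorithms need as many exact gradients.

Sign-based and adaptive optimizers call for other geometries. To analyze StoSignSGD, \citet{yu} defined stationarity for an arbitrary pair of norms $(\ell_p,\ell_q)$. With a Lipschitz constant $L_i$ for each coordinate, they proved the rate $O(\norm{L}_1^2\delta^{-1}\epsilon^{-3})$ for $(p,q)=(1,\infty)$. Their analysis has a matching lower bound in the convex case, while in the non-convex case it is compared with a Euclidean one. This leaves open whether the rate is optimal in its own geometry. It also raises a broader question: \emph{does the geometry only change the constant in front of $\epsilon^{-3}$, or can it change the exponent?}

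We show that it changes the exponent. In O2NC, a factor $\epsilon^{-2}$ pays for regret of order $\sqrt N$ over $N$ rounds, which is unavoidable even in one dimension. However, until a stationary point is found, all exact gradients seen nearby lie in a common halfspace with margin $\epsilon$. The directions consistent with these gradients form a shrinking convex body. It suffices to follow this body with little movement, and the movement can be much smaller than $\sqrt N$. Table~\ref{tab} lists the resulting rates.

\begin{table}[ht]
\centering
\caption{Optimal dimension-free rates for conjugate $(p,q)$. Entries marked $\dagger$ are tight up to $\epsilon^{-o(1)}$ for gradient oracles. The others are tight up to logarithms, even when function values are available.\label{tab}}
\begin{tabular}{llll}
\toprule
\textbf{Function class}&\textbf{Gradient norm}&\textbf{Exact gradients}&\textbf{Stochastic gradients}\\
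\midrule
$\norm{L}_1\le1$&$p=1$&$\delta^{-1}\epsilon^{-3}$&$\delta^{-1}\epsilon^{-3}\ \dagger$\\
&$1<p<2$&$\delta^{-1}\epsilon^{-1-2p/(3p-2)}$&$\delta^{-1}\epsilon^{-3}\ \dagger$\\
&$p=2$&$\delta^{-1}\epsilon^{-2}$&$\delta^{-1}\epsilon^{-3}\ \dagger$\\
&$2<p\le\infty$&$\delta^{-1}\epsilon^{-2}\ \dagger$&$\delta^{-1}\epsilon^{-3}\ \dagger$\\
$\norm{L}_{2/3}\le1$&$p=1$&$\delta^{-1}\epsilon^{-2}$&$\delta^{-1}\epsilon^{-3}\ \dagger$\\
$\norm{\nabla f}_2\le1$&$2\le p\le\infty$&$\delta^{-1}\epsilon^{-1-p/(p-1)}$&$\delta^{-1}\epsilon^{-3}\ \dagger$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}[itemsep=0em,topsep=0em]
\item We convert convex body chasing into non-convex optimization. The resulting algorithm is dimension-free and polynomially faster than O2NC for every $p>1$ under coordinate-wise Lipschitzness, and for every $p>2$ under Euclidean Lipschitzness.
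\item We prove matching lower bounds for all randomized algorithms. The case $p=1$ shows that the rate of StoSignSGD is optimal up to a logarithm, even with exact values and gradients.
\item We show that bounded noise restores the exponent $3$. Thus the agreement of the exact and stochastic rates fails as soon as $p$ exceeds these endpoints.
\end{itemize}
Appendix~\ref{sec:related} discusses earlier work and the ideas borrowed from it.

\section{Our Algorithm and Theoretical Results}

\subsection{Preliminaries}

\paragraph{Notations}
The conjugate exponent of $p$ is $p^*$, and $B_q$ is the unit ball of $\ell_q$. We write $\partial_uf=\inner{\nabla f}{u}$, and $[a]_0^m$ for $a$ clipped to $[0,m]$. Subgradients are Clarke subgradients. A linear inequality satisfied by $\nabla f$ almost everywhere on an open set holds for all subgradients on that set \citep[Theorem~2.5.1]{clarke}.

\paragraph{Problem setup and assumptions}
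The objective $f:\R^d\to\R$ is Lipschitz, with $f(0)-\inf f\le\Delta$, and $d$ is unrestricted. We impose one of the following conditions.

\begin{ass}[Coordinate-wise Lipschitzness]\label{a:box}
For a known positive vector $L$, we have $|\partial_if|\le L_i$ almost everywhere. Moreover, $\norm{L}_r\le G$, where $0<r\le1$.
\end{ass}
\begin{ass}[Euclidean Lipschitzness]\label{a:ball}
We have $\norm{\nabla f}_2\le G$ almost everywhere.
\end{ass}

The case $r=1$ is the noiseless form of the assumption of \citet{yu}. Smaller $r$ describes faster decay of the constants $L_i$.

A \emph{gradient oracle} is a fixed selection of subgradients that equals $\nabla f$ almost everywhere. A \emph{first-order oracle} also returns $f(x)$. A \emph{stochastic oracle} returns an unbiased estimate of a gradient oracle that obeys the same Lipschitz bounds almost surely. An algorithm must succeed with probability at least $1/2$ for every admissible function and oracle.

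\begin{defn}[$\ell_{p,q}$-Goldstein stationarity]
A point $x$ is $(\delta,\epsilon)$-$\ell_{p,q}$-Goldstein stationary if some convex combination of subgradients at points of $x+\delta B_q$ has $\ell_p$ norm at most $\epsilon$.
\end{defn}

\citet{yu} also require $x$ to be the barycenter of those points. Our algorithm meets this requirement, and our lower bounds do not use it. Throughout, we set
\[
\kappa=\frac{\Delta}{\delta\epsilon},\qquad \Gamma=\frac G\epsilon,\qquad
\theta=\begin{cases}
\max\Big\{1,\ \big(\frac12+\frac1r-\frac1p\big)^{-1}\Big\}&\text{under Assumption~\ref{a:box}, }1\le p\le\infty,\\[2pt]
p^*&\text{under Assumption~\ref{a:ball}, }2\le p\le\infty.
\end{cases}
\]
Note that $1\le\theta\le2$. In all these cases O2NC uses $O((1+\kappa)\Gamma^2)$ stochastic gradients, because diagonally weighted online gradient descent on $B_{p^*}$ has regret $O(G\sqrt N)$.

\subsection{Perturbed Center Operator}

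Fix a compact convex set $V$, matrices $A$ and $B$, a horizon $N$, and $\varrho>0$ such that $\norm{B^\top v}_2\le\varrho$ on $V$. Let $\xi$ be a standard Gaussian vector, and let $W^2=\E\max_{v\in V}\inner{A\xi}{v}^2$.

\begin{defn}[Perturbed center]
For a nonempty compact convex $K\subseteq V$, let
\[
h_K(\xi)=\max_{v\in K}\Big\{\inner{A\xi}{v}-\frac{\sqrt N}{2\varrho}\norm{B^\top v}_2^2\Big\},
\]
and let $v_K(\xi)$ be the maximizer of least Euclidean norm. Define $\cen(K)=\E\,v_K(\xi)\in K$.
\end{defn}

For $A=I$ and $B=0$ this is the Steiner point, whose movement was bounded by \citet{bubeck}. We need the following regularized version of their bound.

\begin{prop}\label{p:move}
Let $V\supseteq K_1\supseteq\dots\supseteq K_{n+1}$ be nonempty compact convex sets, with $n\le N$. If $g_t=Aa_t+Bb_t$ with $\norm{a_t}_2,\norm{b_t}_2\le1$, then for an absolute constant $C$,
\[
\sum_{t=1}^n\inner{g_t}{\cen(K_{t+1})-\cen(K_t)}\le C\sqrt{\log(2N)}\,\big(W+\varrho\sqrt N\big).
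\]
\end{prop}

\begin{proof}
Let $D_t=h_{K_t}-h_{K_{t+1}}\ge0$ and $d_t=v_{K_{t+1}}-v_{K_t}$. Since $\nabla h_K=A^\top v_K$ almost everywhere, Gaussian integration by parts gives $\E\inner{Aa_t}{d_t}=-\E[\inner{a_t}{\xi}D_t]$. Optimality of $v_{K_t}$ over $K_t$ gives $D_t\ge\frac{\sqrt N}{2\varrho}\norm{B^\top d_t}_2^2$, so $\inner{Bb_t}{d_t}\le D_t+\varrho/(2\sqrt N)$. The sum is therefore at most
\[
\E\Big[\big(1+\max_t|\inner{a_t}{\xi}|\big)\sum_tD_t\Big]+\frac{\varrho\sqrt N}2 .
\]
By telescoping, $\sum_tD_t\le2\max_{v\in V}|\inner{A\xi}{v}|+\varrho\sqrt N/2$. Now apply Cauchy--Schwarz and $\E\max_t\inner{a_t}{\xi}^2=O(\log(2N))$.
\end{proof}

\subsection{Online Theory}

Call $g_1,\dots,g_n$ \emph{separable} if some $u\in B_{p^*}$ has $\inner{g_t}{u}\ge\epsilon$ for all $t$. By the minimax theorem, this holds exactly when every convex combination of the $g_t$ has $\ell_p$ norm at least $\epsilon$.

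\begin{defn}[Margin learner]
A margin learner with horizon $N$ chooses $w_t\in B_{p^*}$ as a function of $g_1,\dots,g_{t-1}$ so that
\begin{equation}\label{e:margin}
\sum_{t=1}^n\inner{g_t}{w_t}\ge\frac{\epsilon n}2-\frac{\epsilon N}4
\end{equation}
for every separable sequence of length $n\le N$ that obeys the assumed gradient bounds.
\end{defn}

A regret bound yields horizon $O(\Gamma^2)$. Playing the perturbed center of the directions that remain consistent with the data does better whenever $\theta<2$.

\begin{thm}\label{t:learner}
Let $\Gamma\ge2$. Under either assumption, there is a margin learner with horizon $N=\lceil C(\Gamma\log\Gamma)^\theta\rceil\ge\Gamma$, where $C$ is absolute.
\end{thm}

The proof is in Appendix~\ref{sec:learner}.

\subsection{Non-convex Theory}

\begin{algorithm}[t]
\caption{Chasing-to-Non-convex Conversion}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a margin learner with horizon $N\ge\Gamma$. Set $x=0$ and $\eta=\delta/(2N)$.
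\LOOP
\STATE Restart the learner.
\FOR{$t=1$ \textbf{to} $N$}
\STATE Get $w_t$ from the learner. Draw $s_t$ uniformly from $[0,1]$ and $\zeta_t$ uniformly from $\frac{\delta}{4\Gamma}B_{p^*}$.
\STATE Query the gradient $g_t$ at $y_t=x-s_t\eta w_t+\zeta_t$, and set $x\leftarrow x-\eta w_t$.
\IF{$\norm{\sum_{j\le t}\alpha_jg_j}_p\le\epsilon$ for some probability vector $\alpha$}
\STATE \textbf{return} $\sum_{j\le t}\alpha_jy_j$.
\ENDIF
\STATE Send $g_t$ to the learner.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} takes its steps as O2NC does. Its certificate, however, may weight the gradients unequally, so the learner only ever receives separable sequences.

\begin{thm}\label{t:upper}
Let $\Gamma\ge2$ and $q\ge p^*$. Under either assumption, Algorithm~\ref{alg} with the learner of Theorem~\ref{t:learner} almost surely returns a $(\delta,\epsilon)$-$\ell_{p,q}$-Goldstein stationary point. Its expected number of gradient queries is
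\[
O\Big(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(\frac G\epsilon\log\frac G\epsilon\Big)^{\theta}\Big),
\]
with an absolute constant.
\end{thm}

For $r=1$ and $p=q=2$, this replaces the rate $O(\Delta\norm{L}_2^2\delta^{-1}\epsilon^{-3})$ by $\widetilde O(\Delta\norm{L}_1\delta^{-1}\epsilon^{-2})$. Appendix~\ref{sec:upper} contains the proof. The next theorem shows that $\theta$ is optimal.

\begin{thm}\label{t:lower}
Fix $p$, $r$, $a\ge1$ and $\gamma\in(0,1)$. There is $c>0$ such that the following hold for all randomized algorithms whenever $\Gamma\ge1/c$ and $\Gamma^{1/a}\le\kappa\le\Gamma^a$.
\begin{enumerate}[label=(\roman*),itemsep=0em,topsep=0em]
\item Let $q=p^*$. Under Assumption~\ref{a:ball} with $p\ge2$, or under Assumption~\ref{a:box} with $1/r-1/p\le1/2$, finding a $(\delta,\epsilon)$-$\ell_{p,q}$-Goldstein stationary point takes at least $c\,\kappa\Gamma^\theta/\log\Gamma$ first-order queries.
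\item For every $q$ and under either assumption, it takes at least $\kappa\Gamma^{1-\gamma}$ gradient queries.
\item For every $q$ and under either assumption, it takes at least $\kappa\Gamma^{2-\gamma}$ stochastic queries.
\end{enumerate}
\end{thm}

The cases omitted from (i) have $\theta=1$, so (i) and (ii) together cover every conjugate pair. The parameter range includes $\epsilon\to0$ with $\Delta$ and $G$ fixed and $\delta$ either fixed or polynomially small in $\epsilon$.

The usual way to defeat randomized algorithms is to hide a new direction for each query in a space of very high dimension. This is unavailable when $\norm{L}_1\le G$ and $p>1$, since all but $O(\Gamma^{p^*})$ coordinates are then negligible. Our hard function for (i) has dimension $O(\Gamma^\theta)$, far below the number of queries. It reuses the same coordinates for $\Omega(\kappa)$ independent problems, which must be solved in order. Appendix~\ref{sec:lower} gives the construction.

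\begin{remark}\label{r:pen}
\citet{yu} also study the penalized measure $\inf\{\norm{\E\nabla f(y)}_p+\lambda\E\norm{y-x}_q^2\}$, taken over random $y$ with mean $x$, and prove a rate of order $\lambda^{1/2}\epsilon^{-7/2}$. Theorem~\ref{t:upper} with accuracy $\epsilon/2$ and $\delta^2=\epsilon/(2\lambda)$ gives $\widetilde O(\Delta G^\theta\lambda^{1/2}\epsilon^{-\theta-3/2})$. This is tight in the cases of Theorem~\ref{t:lower}(i), whose proof rules out every $y$ with $\E\norm{y-x}_q^2\le\delta^2$. For $r=1$ and $p=q=2$, the optimal exponent is therefore $5/2$.
\end{remark}

\section{Conclusion}

We determined the optimal exponent of $\ell_{p,p^*}$-stationarity for all $p$ under coordinate-wise Lipschitzness, and for all $p\ge2$ under Euclidean Lipschitzness. With exact gradients it decreases continuously from $3$ to $2$, while with stochastic gradients it stays at $3$. The same exponents are optimal for all $q\ge p^*$ when $\theta=1$ or when the oracle is stochastic. The other non-conjugate pairs remain open, as does the benefit of function values in the cases omitted from Theorem~\ref{t:lower}(i). These results concern query complexity. The perturbed center is an average of solutions to convex programs, and we do not claim that it is practical for training large models.

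\appendix

\section{Related Work}\label{sec:related}

\paragraph{Non-smooth optimization}
\citet{zhang20} proved the first $O(\delta^{-1}\epsilon^{-3})$ bound, using gradients at random points of a segment. \citet{cutkosky} attained it with stochastic gradients, in both the $\ell_{2,2}$ and $\ell_{1,\infty}$ geometries, and we use their telescoping identity. The penalized measure is due to \citet{zhang24}, and was extended to other norms by \citet{ahn} and \citet{yu}. The closest earlier algorithm is the cutting-plane method of \citet{davis}. It also maintains a body of candidate descent directions, and has the dimension-dependent rate $\widetilde O(d\,\delta^{-1}\epsilon^{-2})$.

\paragraph{Convex body chasing}
\citet{bubeck} analyzed the Steiner point for nested bodies. \citet{bullins} showed that \emph{convex} optimization can beat regret-based rates when the domain and the gradient set are not dual, and \citet{mrg} obtained such rates efficiently through movement bounds. The exponent $p^*$ appears in those convex results, and the idea of using movement in place of regret is not ours. What is new here is its use for non-convex stationarity, the rates for coordinate-wise bounds, and the matching non-convex lower bounds.

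\paragraph{Lower bounds}
\citet{carmon} and \citet{arjevani} treat smooth problems by randomly rotating a chain in high dimension. \citet{kornowski} proved $\Omega(\kappa\Gamma^2)$ for Euclidean Goldstein stationarity, for zero-respecting algorithms and $\kappa=O(\Gamma^2)$. His construction solves blocks in sequence and uses a shifted median to release one coordinate at a time. Ours shares these two ingredients. We add dithering, a recursion that reuses coordinates, and a count of possible answers in the style of \citet{ny}. The dithering identity~\eqref{e:dither} is a discrete version of the unbiasedness of the stochastic sign operator of \citet{yu}.

\section{Analysis of the Algorithm}

\subsection{Proof of Theorem~\ref{t:learner}}\label{sec:learner}

\paragraph{Assumption~\ref{a:box}}
Take $V=K_1=B_{p^*}$, play $w_t=\cen(K_t)$, and set $K_{t+1}=\{v\in K_t:\inner{g_t}{v}\ge\epsilon\}$. Separability keeps these sets nonempty. Since $\inner{g_t}{\cen(K_{t+1})}\ge\epsilon$, Proposition~\ref{p:move} gives
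\begin{equation}\label{e:chase}
\sum_{t\le n}\inner{g_t}{w_t}\ge\epsilon n-C\sqrt{\log(2N)}\,(W+\varrho\sqrt N),
\end{equation}
provided $A$ and $B$ represent the gradients as required there.

First let $p\le2$, and define $\nu$ by $1/\nu=1/p+1/2$. Let $H$ index the $N$ largest $L_i$ (all of them if $d\le N$), and let $T$ index the rest. Take $A$ and $B$ diagonal, with nonzero entries
\[
A_{ii}=\norm{L_H}_\nu^{\nu/2}L_i^{\nu/p}\quad(i\in H),\qquad
B_{ii}=\norm{L_T}_p^{p/2}L_i^{1-p/2}\quad(i\in T).
\]
Then $\sum_HL_i^2/A_{ii}^2\le1$ and $\sum_TL_i^2/B_{ii}^2\le1$, so every admissible gradient has the required form. Jensen's and H\"older's inequalities give
\[
W=(\E\norm{A\xi}_p^2)^{1/2}\le\Big(\sum_HA_{ii}^p\Big)^{1/p}=\norm{L_H}_\nu,\qquad
\norm{Bv}_2\le\norm{L_T}_p\norm{v}_{p^*}.
\]
From $\norm{L}_r\le G$ we get $\norm{L_H}_\nu\le GN^{\max\{0,1/\nu-1/r\}}=GN^{1-1/\theta}$. Also $L_i\le GN^{-1/r}$ on $T$, so $\norm{L_T}_p\le GN^{1/p-1/r}=:\varrho$. Hence $W+\varrho\sqrt N\le2GN^{1-1/\theta}$. For the stated $N$, the last term of~\eqref{e:chase} is at most $\epsilon N/4$, which proves~\eqref{e:margin}.

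If $p>2$, use the matrices and $\varrho$ defined for $p=2$. The estimates remain valid because $B_{p^*}\subseteq B_2$, and $\theta=1$ in both cases.

\paragraph{Assumption~\ref{a:ball}}
Here we split the separating direction. For $u\in B_{p^*}$, let $u'$ keep its $N$ largest entries in absolute value, and let $u''=u-u'$. As above, $\norm{u'}_1\le N^{1/p}$ and $\norm{u''}_2\le N^{1/p-1/2}$.

To avoid dependence on $d$, we store the first part in $N^3$ slots. A coordinate receives an unused slot the first time that $|g_{t,i}|>G/N$. Each gradient uses fewer than $N^2$ new slots. Let $E_t:\R^{N^3}\to\R^d$ send each slot assigned by time $t$ to its coordinate, and all other slots to zero. Set
\[
V=K_1=\big\{(v',v'')\in\R^{N^3}\times\R^d:\ \norm{v'}_{p^*},\norm{v''}_{p^*}\le1,\ \norm{v'}_1\le N^{1/p},\ \norm{v''}_2\le N^{1/p-1/2}\big\},
\]
\[
\tilde g_t=(E_t^\top g_t,g_t),\qquad K_{t+1}=\{v\in K_t:\inner{\tilde g_t}{v}\ge\epsilon-GN^{1/p-1}\}.
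\]
If $u$ separates $g_1,\dots,g_n$, then $(E_n^\top u',u'')\in K_{n+1}$. Indeed, the coordinates unassigned at time $t$ contribute at most $(G/N)\norm{u'}_1$ to $|\inner{g_t}{u'}|$.

Take $A\xi=(G\xi,0)$ and $Bb=(0,Gb)$. Then $W=O(GN^{1/p}\sqrt{\log(2N)})$, and we may take $\varrho=GN^{1/p-1/2}$. Writing $\cen(K_t)=(v_t',v_t'')$, play
\[
w_t=(E_{t-1}v_t'+v_t'')/2\in B_{p^*}.
\]
If slot $j$ is unassigned at time $t-1$, then $h_{K_t}$ is even in $\xi_j$. Since $Gv_t'=\E[\xi h_{K_t}(\xi)]$, it follows that $v'_{t,j}=0$. Therefore $2\inner{g_t}{w_t}=\inner{\tilde g_t}{\cen(K_t)}$, and Proposition~\ref{p:move} yields
\[
2\sum_{t\le n}\inner{g_t}{w_t}\ge\epsilon n-O\big(GN^{1/p}\log(2N)\big).
\]
This proves~\eqref{e:margin}, since $1/p=1-1/\theta$.\qed

\subsection{Proof of Theorem~\ref{t:upper}}\label{sec:upper}

Two query points in the same epoch are at $\ell_{p^*}$ distance at most $N\eta+\delta/(2\Gamma)\le\delta$. Thus all of them are within $\ell_q$ distance $\delta$ of the output, which is therefore stationary.

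Both assumptions give $\norm{\nabla f}_p\le G$. Let $\bar f(x)=\E f(x+\zeta_1)$, so that $\bar f(0)-\inf\bar f\le\Delta+\delta\epsilon/4$. Each query has a density given the past. The fundamental theorem of calculus then gives
\[
\bar f(x)-\bar f(x-\eta w_t)=\eta\,\E[\inner{g_t}{w_t}\mid\text{past}].
\]
Stop the algorithm after at most $m$ epochs, and let $Z$ count the epochs completed without returning. Summing over the steps taken shows that $\eta\,\E\sum\inner{g_t}{w_t}\le\Delta+\delta\epsilon/4$.

The gradients of a completed epoch are separable, so that epoch contributes at least $\epsilon N/4$ to the sum. In an epoch that returns, all gradients except the last form a separable sequence, so it contributes at least $-\epsilon N/4-G\ge-5\epsilon N/4$. Consequently,
\[
\frac{\delta\epsilon}8(\E Z-5)\le\Delta+\frac{\delta\epsilon}4,
\qquad\text{that is,}\qquad \E Z\le8\kappa+7.
\]
Letting $m\to\infty$ bounds the expected number of queries by $8(\kappa+1)N$.\qed

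\section{Analysis of the Lower Bounds}\label{sec:lower}

We construct a random function $P$ that is hard to make large, although a robust ascent direction is available while it is small. We first do this for one hidden sign vector, and then compose many independent copies.

\subsection{Blocks and Gadgets}

Fix integers $h,n,b\ge1$ and an odd $k\ge3$. Put $\beta=24\cdot6^h$ and $\omega=1/(4000\beta)$. There is one \emph{heavy} block of $k$ coordinates, and there are $5hn$ \emph{light} blocks of $b$ coordinates each. The total dimension is $D=k+5hnb$.

Each block $I$ has a scale $R=R_I\ge1/\omega$. Let $c_R$ clip to $[-R,R]$, and let $\avg$ average over $i\in I$. For $s\in\{\pm1\}^I$, define
\[
y_{I,s}(x)=\avg s_ic_R(x_i),\qquad
\nu_I(x)=\frac1R\avg|c_R(x_i)|,\qquad
Q_I(x)=\frac1R\avg\int_0^{x_i}c_R .
\]
Then $\partial_sQ_I=y_{I,s}/R$. For fixed $x$ and uniform $s$, Hoeffding's inequality gives
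\begin{equation}\label{e:hoeff}
\Pr[y_{I,s}(x)\ge\omega R]\le e^{-|I|\omega^2/2}.
\end{equation}
Call $x'$ a \emph{neighbor} of $x$ if $\avg|x_i'-x_i|<1/4$ in every block. Call $x$ \emph{central} if $\nu_I(x)\le1/32$ in every block. At a neighbor of a central point, each $y_{I,s}$ has changed by less than $1/4$, and $\nu_I\le1/16$. At most $1/16$ of a block is then clipped, so $\partial_sy_{I,s}\ge15/16$.

\begin{defn}[Gadget]
A gadget of height $\tau\ge1$ and slope bound $\ell$ is a Lipschitz, piecewise polynomial function $P$ of some of the blocks with the following properties.
\begin{enumerate}[label=(P\arabic*),itemsep=0em,topsep=0em]
\item We have $0\le P\le6\tau$. The heavy part of $\nabla P$ has $\ell_1$ norm at most $\ell$, and $|\partial_iP|\le\ell/b$ on light coordinates.
\item If $x'$ is a neighbor of a central $x$, then $|P(x')-P(x)|<\tau$.
\item If $x$ is central and $P(x)\le3\tau$, there are $I$ and $s$ such that, at almost every neighbor of $x$,
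\[
\partial_sP\ge0\qquad\text{and}\qquad60\,\partial_sP-\frac{y_{I,s}}{\omega R_I}\ge1 .
\]
\end{enumerate}
\end{defn}

\paragraph{Oracles}
Fix positive, rationally independent $a_1,\dots,a_D$. The answer at $x$ is $P(x)$ together with $\lim_{t\downarrow0}\nabla P(x+(t^{a_1},\dots,t^{a_D}))$. For small $t$ this curve avoids any given algebraic hypersurface. Hence the limit exists, is a subgradient, depends only on $P$ near $x$, and obeys the sum and product rules.

We consider two types of algorithm. A \emph{first-order} algorithm sees the answer. A \emph{$\Lambda$-weak} algorithm submits, with each query, a map from answers to $[-1/\Lambda,1/\Lambda]^D$, and sees only $D$ independent signs with those means. For either type, a random gadget of height $\tau$ is \emph{$(T,\varepsilon)$-hard} if every algorithm with $T$ queries has probability at most $\varepsilon$ of querying a point where $P\ge\tau$. It suffices to check this for deterministic algorithms.

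\subsection{The Dithered Median}

\begin{lem}\label{l:base}
There is a constant $C_h$ and a random gadget on the heavy block, of height $1$ and slope bound $1$, with the following property. If $k\ge C_h\log(2T_0)$, it is $(T_0,e^{-k\omega^2/8})$-hard for first-order algorithms when $T_0\le k/(C_h\log k)$, and for $\Lambda$-weak algorithms when $T_0\le\Lambda^2/D$.
\end{lem}

\begin{proof}
Give the heavy block scale $R=1/\omega$, draw $s$ uniformly, and abbreviate $y=y_{I,s}$ and $\nu=\nu_I$. Let $J=\lceil4R\rceil$ and $\rho=R/(J+1/2)\le1/4$. Define
\[
\mu(x)=\operatorname{median}\{s_ix_i+j\rho:\ i\in I,\ |j|\le J\},\qquad
P=\Big[\min\Big\{\frac12+\frac\mu4,\ 100\Big(\frac18-\nu\Big)\Big\}\Big]_0^6,
\]
where the median is taken with multiplicities. Almost everywhere, $\nabla\mu=s_ie_i$ for some $i$. Thus $\partial_s\mu=1$, and (P1) holds because $100\omega\le1$.

\emph{The median tracks $y$.} For every real $z$ and any choice of $\sgn(0)\in[-1,1]$, counting the positive terms shows that
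\begin{equation}\label{e:dither}
\Big|\frac\rho2\sum_{|j|\le J}\sgn(z+j\rho)-c_R(z)\Big|\le\frac\rho2\le\frac18 .
\end{equation}
Let $S_x(m)=\avg c_R(s_ix_i-m)$. At the median, the signs $\sgn(s_ix_i+j\rho-\mu)$ sum to zero for a suitable value of $\sgn(0)$. Hence $|S_x(\mu(x))|\le1/8$.

Suppose $\nu(x)\le1/8$. At least $3/4$ of the coordinates satisfy $|x_i|\le R/2$, so the nonincreasing function $S_x$ has slope in $[-1,-3/4]$ on $[-R/2,R/2]$. Since $|S_x(0)|=|y(x)|\le R/8$, we obtain $|\mu(x)|<R/2$ and
\begin{equation}\label{e:track}
|y(x)-\alpha\mu(x)|\le1/8\quad\text{for some }\alpha\in[3/4,1].
\end{equation}

\emph{Properties (P2) and (P3).} Let $x'$ be a neighbor of a central $x$. At both points $\nu\le1/16$, so $P=[1/2+\mu/4]_0^6$. Since $|S_{x'}-S_x|<1/4$ pointwise, we have $|S_x(\mu(x'))-S_x(\mu(x))|<1/2$. Thus $|\mu(x')-\mu(x)|<2/3$, which proves (P2).

If $P(x)\le3$, then $\mu(x')<11$, and $y(x')\le12$ by~\eqref{e:track}. Where $\mu(x')>-2$, we have $60\,\partial_sP-y\ge15-12$. Where $\mu(x')<-2$, we have $\partial_sP=0$ and $y\le-1$. This proves (P3).

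\emph{Hardness.} If $P(x)\ge1$, then $\nu(x)<1/8$ and $\mu(x)\ge2$, so $y(x)\ge1$. By~\eqref{e:hoeff}, a fixed point has $P\ge1$ with probability at most $e^{-k\omega^2/2}$.

An answer is determined by the query and the active formula for $P$. That formula is $0$, $6$, $100(1/8-\nu)$, or $1/2+(\pm x_i+j\rho)/4$, so there are at most $Z=3+2k(2J+1)$ possible answers. The decision tree of a first-order algorithm therefore contains at most $Z^{T_0}$ query points. A union bound over them proves the first claim.

For a weak algorithm, compare with the experiment in which all returned signs are unbiased. In that experiment the queries are independent of $s$, so one of them has $P\ge1$ with probability at most $T_0e^{-k\omega^2/2}$. The likelihood ratio has second moment at most $(1+\Lambda^{-2})^{DT_0}\le e$. By Cauchy--Schwarz, the true probability is at most $\sqrt{eT_0}\,e^{-k\omega^2/4}\le e^{-k\omega^2/8}$.
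\end{proof}

\subsection{Composition on the Same Coordinates}

\begin{lem}\label{l:comp}
Let $P$ be a $(T,\varepsilon)$-hard gadget of height $\tau$ and slope bound $\ell$. Using $5n$ new light blocks, one obtains a gadget $\hat P$ of height $60n\tau$ and slope bound $\max\{6\ell,24\}$ that is $(nT,\ n\varepsilon+5n^2Te^{-b\omega^2/2})$-hard for the same type of algorithm.
\end{lem}

\begin{proof}
Let $m=5n$ and $\hat\tau=12m\tau$. Take independent copies $P_1,\dots,P_m$, all on the old coordinates. Give the $j$-th new block scale $\tau/\omega$ and an independent uniform sign vector $s_j$. Write $y_j$ for the corresponding function $y_{I,s_j}$, and set $z_j=y_j/\tau$. Define
\[
\vartheta_j=[z_j-3]_0^1,\qquad
\pi_j=(1-\vartheta_j)\prod_{i<j}\vartheta_i,\qquad
\chi_j=[P_j/\tau-1]_0^1,
\]
\[
H_j=P_j+\tau\chi_j[z_j+2]_0^5,\qquad
\hat P=12\tau\sum_{j\le m}[z_j-1]_0^5+\sum_{j\le m}\pi_jH_j .
\]
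The weights $\pi_j$ select a copy. Making that copy large exposes $s_j$, and increasing $z_j$ then selects the next copy.

\emph{Properties (P1) and (P2).} We have $\sum_j\pi_j\le1$ and $0\le H_j\le11\tau$, so $0\le\hat P\le6\hat\tau$. Regard $\hat P$ as a function of the numbers $P_j$ and $y_j$. For fixed $H_j$, the sum $\sum_j\pi_jH_j$ is affine in each $\vartheta_j$ and takes values in $[0,11\tau]$. Therefore
\begin{equation}\label{e:partials}
\pi_j\le\frac{\partial\hat P}{\partial P_j}\le6\pi_j,\qquad
\frac{\partial\hat P}{\partial y_j}=12\cdot\mathbf 1_{1<z_j<6}+\pi_j\chi_j\mathbf 1_{-2<z_j<3}+e_j,
\end{equation}
where $|e_j|\le11\cdot\mathbf 1_{3<z_j<4}$. In particular $0\le\partial\hat P/\partial y_j\le24$, which gives (P1). Between a central point and a neighbor, $\hat P$ changes by less than $6\tau+6m\le\hat\tau$, which gives (P2).

\emph{Property (P3).} Let $x$ be central with $\hat P(x)\le3\hat\tau$. Suppose first that some $z_j(x)\in[2,5]$. At every neighbor $1<z_j<6$, so~\eqref{e:partials} gives $\partial_{s_j}\hat P\ge15/16$. The $j$-th new block then satisfies (P3).

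Otherwise, each $z_j(x)$ is below $2$ or above $5$. They are not all above $5$, since that would give $\hat P(x)>4\hat\tau$. Let $j$ be the first index with $z_j(x)<2$. At every neighbor, $\pi_j=1$ and all other weights vanish. There are two cases.
\begin{itemize}[itemsep=0em,topsep=0em]
\item If $P_j(x)\le3\tau$, use the block and signs supplied by (P3) for $P_j$. They work because $\partial_s\hat P\ge\partial_sP_j\ge0$.
\item If $P_j(x)>3\tau$, then (P2) gives $\chi_j=1$ at every neighbor. Use the $j$-th new block. Where $-2<z_j<3$, we have $\partial_{s_j}\hat P\ge15/16$. Where $z_j\le-2$, we have $\partial_{s_j}\hat P\ge0$ and $-z_j\ge2$.
\end{itemize}

\emph{Hardness.} Divide $nT$ queries into $n$ phases of length $T$. Consider a surrogate run in which phase $j$ is answered using
\[
\hat P^{(j)}=12\tau\sum_{i<j}[z_i-1]_0^5+\sum_{i<j}\pi_iH_i+\Big(\prod_{i<j}\vartheta_i\Big)P_j .
\]
The earlier phases do not involve $P_j$. Conditioned on them and on $(P_i,s_i)_{i<j}$, phase $j$ is a $T$-query algorithm of the given type against $P_j$. It thus finds a point with $P_j\ge\tau$ with probability at most $\varepsilon$. Its queries are also independent of $s_j,\dots,s_m$. By~\eqref{e:hoeff}, one of them has $z_i\ge1$ for some $i\ge j$ with probability at most $mTe^{-b\omega^2/2}$.

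If none of these events occurs, every query of phase $j$ lies in an open set on which
\[
\hat P=\hat P^{(j)}\le60\tau(j-1)+11\tau<\hat\tau .
\]
The true and surrogate runs then coincide, with their random signs coupled in the weak case. A union bound over the phases completes the proof.
\end{proof}

\begin{prop}\label{p:hard}
There is a constant $C_h$ with the following property. If $k,b\ge C_h\log(2nT_0)$, there is a random Lipschitz function $\Phi$ on $\R^D$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0em,topsep=0em]
\item $\Phi(0)-\inf\Phi\le C_hn^h$, the heavy part of $\nabla\Phi$ has $\ell_1$ norm at most $C_h$, and $|\partial_i\Phi|\le C_h/b$ on light coordinates.
\item Let an algorithm make $n^hT_0$ queries, and let it be first-order with $T_0\le k/(C_h\log k)$ or $\Lambda$-weak with $T_0\le\Lambda^2/D$. With probability at least $0.9$, every query $x$ admits a block $I$ and $u\in[-1,1]^I$ such that $\partial_u\Phi\le-1$ at almost every neighbor of $x$.
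\end{enumerate}
\end{prop}

\begin{proof}
Start from Lemma~\ref{l:base} and apply Lemma~\ref{l:comp} $h$ times. The resulting gadget $P$ has height $\tau=(60n)^h$ and slope bound at most $\beta$. It is hard for $n^hT_0$ queries, with failure probability at most
\[
n^he^{-k\omega^2/8}+5hn^{h+1}T_0e^{-b\omega^2/2}\le0.1 .
\]
Set $\Phi=\omega^{-1}\sum_IQ_I-60P$. Part (a) follows from (P1), since $Q_I\ge Q_I(0)=0$ and $|\partial_iQ_I|\le1/|I|$.

The functions $Q_I$ are known, so with probability at least $0.9$ every query has $P(x)<\tau$. If such an $x$ is central, (P3) gives $\partial_s\Phi\le-1$ at almost every neighbor. Otherwise some block has $\nu_I(x)>1/32$. Take $u_i=-\sgn(x_i)$ on that block. At almost every neighbor,
\[
\partial_u\Phi\le-\frac1{32\omega}+\frac14+60\beta=-65\beta+\frac14\le-1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

We count the output as one more query. Constants may depend on $p,r,a,\gamma$, and $\Gamma$ is sufficiently large. Under Assumption~\ref{a:ball}, put $r=1$ in the parameter choices below.

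\paragraph{Part (i)}
Let $h=\lceil2a/r\rceil$ and $n=\lfloor(c_1\kappa)^{1/h}\rfloor\le\Gamma^{r/2}$, where $c_1$ is small. Let $k$ be the largest odd integer below $c_1\Gamma^\theta$. Take $T_0=\lfloor k/(C_h\log k)\rfloor$ and $b=\Theta(\log\Gamma)$ large enough for Proposition~\ref{p:hard}.

We will choose a block diagonal matrix $M$ such that, for every block $I$,
\begin{equation}\label{e:embed}
\avg_{i\in I}|(Mv)_i|\le\norm{v}_q,\qquad\norm{M^\top\alpha}_p\ge c_0\norm{\alpha_I}_1 .
\end{equation}
The second inequality makes $M$ surjective. Define
\[
f(x)=\frac{3\epsilon}{c_0}\,C_1\delta\ \Phi\Big(\frac{Mx}{C_1\delta}\Big).
\]
Let $x$ be an output covered by Proposition~\ref{p:hard}(b), and let $y$ be any random point with $\E\norm{y-x}_q^2\le\delta^2$. By~\eqref{e:embed} and Markov's inequality, the image of $y$ is a neighbor of the image of $x$ with probability at least $1-16/C_1^2$. Everywhere, $|\partial_u\Phi|\le C_h$. For large $C_1$, the corresponding average of subgradients of $\Phi$ thus has $\ell_1$ norm at least $1/2$ on $I$. The average for $f$ then has $\ell_p$ norm at least $3\epsilon/2$, so $x$ is not stationary.

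This gives the lower bound $n^hT_0-1\ge c\kappa\Gamma^\theta/\log\Gamma$. For small $c_1$, the gap of $f$ is at most $\Delta$. It remains to choose $M$ and verify the Lipschitz bounds.

On a light block, take $M_I=b^{1/q}\,\mathrm{Id}$, which satisfies~\eqref{e:embed} by H\"older's inequality. There are $O(\Gamma^{r/2}\log\Gamma)$ light coordinates, each with $|\partial_if|=O(\epsilon)$. The $\ell_r$ norm of their bounds is $o(G)$.

Under Assumption~\ref{a:ball}, take $M_I=k^{1/q}\,\mathrm{Id}$ on the heavy block. The heavy gradient has $\ell_1$ norm, and hence $\ell_2$ norm, at most $O(\epsilon k^{1/q})\le G/2$.

Under Assumption~\ref{a:box}, the condition $1/r-1/p\le1/2$ implies $q\ge2$. We use a Kashin-type matrix \citep{kashin}: for an absolute $C_0$, there is $H\in\{\pm1\}^{k\times C_0k}$ with
\[
\norm{H}_{\mathrm{op}}=O(\sqrt k),\qquad\norm{H^\top\alpha}_1\ge k\norm{\alpha}_2\quad\text{for all }\alpha .
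\]
A uniformly random sign matrix has these properties with positive probability. The operator norm bound is standard. For unit $\alpha$, Khintchine's inequality gives $\E\norm{H^\top\alpha}_1\ge C_0k/\sqrt2$, while symmetrization and contraction bound the expected maximal deviation from this mean by $4\sqrt{C_0}\,k$.

Take $M_I=c_2k^{1/q-1/2}H$ with $c_2$ small. The first inequality of~\eqref{e:embed} follows from $\avg|(Hv)_i|=O(\norm{v}_2)$ and $\norm{v}_2\le(C_0k)^{1/2-1/q}\norm{v}_q$. The second follows from
\[
\norm{H^\top\alpha}_p\ge(C_0k)^{-1/q}\norm{H^\top\alpha}_1\ge(C_0k)^{-1/q}\sqrt k\,\norm{\alpha}_1 .
\]
Each of the $C_0k$ heavy coordinates has $|\partial_if|=O(\epsilon k^{1/q-1/2})$. These bounds have $\ell_r$ norm $O(\epsilon k^{1/r+1/q-1/2})=O(\epsilon k^{1/\theta})$. Hence $\norm{L}_r\le G$ for small $c_1$. The vector $L$ does not depend on the hidden signs.

\paragraph{The instance for parts (ii) and (iii)}
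It suffices to treat the weakest notion, $p=q=\infty$, under Assumption~\ref{a:box}, which implies Assumption~\ref{a:ball}. Take $h$ large, $k=b=\Theta(\log\Gamma)$ odd with a large constant, and $n=\lfloor(c_1\kappa/b)^{1/h}\rfloor$. Let
\[
f_0(x)=25b\epsilon\delta\,\Phi\big(x/(5\delta)\big).
\]
For small $c_1$ its gap is at most $\Delta/2$, and $|\partial_if_0|\le L_0:=5C_hb\epsilon$. At each point covered by Proposition~\ref{p:hard}(b), there is $u$ with
\begin{equation}\label{e:witness}
\norm{u}_1\le b,\qquad\partial_uf_0\le-5b\epsilon\quad\text{almost everywhere within $\ell_\infty$ distance }5\delta/4 .
\end{equation}
Such a point is not stationary. Set $\Lambda=G/(2L_0(D+1)^{1/r})$. We have $n^h\ge c\kappa/\log\Gamma$, and for large $h$ also $D\le\Gamma^{\gamma/4}$ and $\Lambda\ge\Gamma^{1-\gamma/4}$.

\paragraph{Part (iii)}
Given the subgradient $g$ of $f_0$, the oracle returns $\Lambda L_0\sgn(g+\Lambda L_0\zeta)$, where $\zeta$ is uniform on $[-1,1]^D$. This is the stochastic sign operator of \citet{yu}. It is unbiased, it obeys Assumption~\ref{a:box}, and it makes every algorithm $\Lambda$-weak. Proposition~\ref{p:hard} gives the lower bound $n^h\lfloor\Lambda^2/D\rfloor-1\ge\kappa\Gamma^{2-\gamma}$.

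\paragraph{Part (ii)}
We perturb $f_0$ so that its exact gradient is informative only with probability $1/\Lambda$. Add a coordinate $z$, and fix an algorithm making $T\le\Lambda n^h/100$ gradient queries.

Partition $\R^{D+1}$ into small cubes by a uniformly shifted grid. Let $\phi$ be a periodic Lipschitz cutoff with values in $[0,1]$. It vanishes on cube boundaries and equals $1$ on concentric subcubes of relative volume $1-0.01/T$. Let $\saw$ be continuous and periodic, with slope $\Lambda-1$ on a fraction $1/\Lambda$ of its period and slope $-1$ on the rest. Take its period so small that $|\saw|\le\Delta/4$ and $|\saw|\cdot\norm{\nabla\phi}_\infty\le\epsilon$. With an independent uniform phase $U$ in each cube, define
\[
f(x,z)=f_0(x)+\phi(x,z)\saw\big(f_0(x)-5\epsilon z+U\big).
\]
Writing $\sigma=1+\phi\saw'\in[0,\Lambda]$, we have almost everywhere
\[
\nabla f=\big(\sigma\nabla f_0,\ 5\epsilon(1-\sigma)\big)+e,\qquad\norm{e}_\infty\le\epsilon .
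\]
Every partial derivative is at most $2\Lambda L_0$ in absolute value, and the gap is at most $\Delta$, so $f$ is admissible. If~\eqref{e:witness} holds at $x$, then the direction $\hat u=(u,-b)$ has $\norm{\hat u}_1\le2b$, and
\[
\partial_{\hat u}f\le-5b\epsilon\sigma-5b\epsilon(1-\sigma)+2b\epsilon=-3b\epsilon
\]
almost everywhere within $\ell_\infty$ distance $5\delta/4$ of $(x,z)$. Hence $(x,z)$ is not stationary, whatever $z$ is.

Let $g(x)$ be the subgradient selected for $f_0$. Inside the subcubes and off the breakpoints of $\saw$, the oracle for $f$ returns $(\sigma g(x),5\epsilon(1-\sigma))$, where $\sigma\in\{0,\Lambda\}$. Consider an ideal run in which each new query point independently receives $\sigma=\Lambda$ with probability $1/\Lambda$, and $\sigma=0$ otherwise. Repeated points receive the same answer.

The ideal run does not involve the grid. We may therefore choose the cubes so small that, with probability at least $0.99$, its distinct queries lie in distinct cubes. With probability at least $0.99$, they all lie inside the subcubes. Since the phases are independent and uniform, the true and ideal runs can be coupled to agree on these events.

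Finally, the ideal run consults $g$ only when $\sigma=\Lambda$. By Markov's inequality, it does so fewer than $n^h$ times with probability at least $0.99$. Apply Proposition~\ref{p:hard} with $T_0=1$ to the run truncated at that budget. The true output satisfies~\eqref{e:witness} with probability at least $0.87$, so the algorithm fails on some admissible $f$. Since $\Lambda n^h/100\ge\kappa\Gamma^{1-\gamma}$, the proof is complete.\qed

\end{document}
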